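# Universal Couplings and Gromov–Wasserstein Estimation of Networks with Multidimensional Latent Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphon on $[0,1]^d$ is identifiable only up to relabeling of its latent space, so estimation error is measured in the Gromov–Wasserstein distance $\delta_2$. Standard estimators return a step function with at most $n$ steps, and their worst-case squared error cannot fall below order $n^{-2/d}$ at any smoothness. We show that other estimators pass this barrier, and we determine the minimax rate. For $\alpha$-Hölder graphons with $d\ge2$, observed through one graph with $n$ vertices and sparsity parameter $\rho$, the minimax squared risk has order

$$(\rho n^2)^{-\frac{\alpha}{\alpha+d}}+\frac{\log(\rho n)}{\rho n}+n^{-\frac{2\alpha}{2\alpha+d-2}}.$$

Our bounds match up to constants, except for a factor of at most $\log n$ on the last term. For dense graphs with $d\ge3$, the exponent has a phase transition at $\alpha=2$. No injectivity, rank or non-degeneracy condition is imposed. The main tool converts any matching of two typical samples into one coupling of the population measures that works for all smooth functions at once. The method also gives the exact minimax rate for learning arbitrary Hölder generative models in the 2-Wasserstein distance.

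## 1. Introduction

Graphons are a standard nonparametric model for large networks. Each vertex has an unobserved latent position, and the probability of an edge is a fixed function of the positions of its endpoints. Any Euclidean latent space can be encoded measurably in the unit interval, but the encoding destroys smoothness, so the latent dimension matters statistically. This paper determines how accurately a smooth graphon on a latent space of dimension $d\ge2$ can be estimated from one graph.

We first describe the problem. Let $I=[0,1]^d$, let $U$ be Lebesgue measure on $I$, and let $\omega:I^2\to[0,1]$ be symmetric. Latent positions $\xi_1,\dots,\xi_n$ are drawn independently from $U$. We observe only the edges, which are conditionally independent with

$$A_{ij}\sim\mathrm{Bernoulli}\big(\rho\,\omega(\xi_i,\xi_j)\big),\qquad i<j. \tag{1.1}$$

Measure-preserving relabelings of $I$ do not change the law of $A$. The loss is therefore the square of

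$$\delta_2(\omega,\omega'):=\inf_{\pi\in\Pi(U,U)}\left(\iint|\omega(x,y)-\omega'(x',y')|^2\,d\pi(x,x')\,d\pi(y,y')\right)^{1/2}, \tag{1.2}$$

where $\Pi(U,U)$ is the set of couplings. This is the invariant $L^2$ distance of graph limit theory [12] and, up to normalization, the Gromov–Wasserstein distance [18].

For $d=1$, Gao, Lu and Zhou [9] found the minimax rate for the matrix of edge probabilities. Klopp, Tsybakov and Verzelen [15] treated sparse graphs and the loss (1.2). They convert a matrix estimate into a step function and pay for the distance between $\omega$ and its sampled version. They call this the *agnostic error*, and they conjecture that the resulting loss is unavoidable.

Less is known for $d>1$. Borgs, Chayes, Cohn and Ganguly [5] give upper bounds for Hölder exponents at most one. Xu [26] analyzes spectral thresholding at every smoothness and lists the minimax rate for $d>1$ as unknown, even for the matrix. The recent Gromov–Wasserstein bound of Huang, Jiradilok and Mossel [11] for latent manifolds also passes through the sampled points. No estimator supported on $n$ points has worst-case squared error below order $n^{-2/d}$ (Proposition 6.1).

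In Wasserstein distance, smoothness is known to remove this barrier for densities bounded below on a cube [19] or on a regular manifold [7, 22]. Those results do not apply to a Hölder ball of graphons. The map $x\mapsto\omega(x,\cdot)$ takes values in an infinite-dimensional space, and it may fold, cross itself or lose rank. There is then no manifold on which to smooth.

We prove that the minimax risk has the order displayed in the abstract, for all $\alpha>0$, $d\ge2$ and $\rho n\ge2$. For dense graphs and $d\ge3$, it is

$$n^{-\frac{2\alpha}{\alpha+d}}\quad\text{if }\alpha<2,\qquad\qquad n^{-\frac{2\alpha}{2\alpha+d-2}}\quad\text{if }\alpha\ge2.$$

Step-function estimators are thus polynomially suboptimal as soon as $\alpha>d/(d-1)$. Our bounds match up to constants if $\alpha<2$ or $d=2$. In the remaining cases the exponent is sharp, but a gap of at most $\log n$ remains. The estimator uses knowledge of the class and of $\rho$, and we make no claim of computational efficiency.

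The paper is organized as follows.

**Section 2** fixes notation and states the published results that we use.

**Section 3** develops the main tool.

- **Finite Families.** For $N$ Lipschitz maps, empirical matching costs bound population transport costs up to an error $(\log N)^{1-2/d}/n$ (Lemma 3.5).
- **Universal Couplings.** A single coupling gives such a bound for a whole smoothness class (Theorem 3.1).

**Section 4** constructs the estimator and proves the upper bound (Theorem 4.1).

**Section 5** proves that each of the three terms is necessary (Theorem 5.1).

**Section 6** gives three consequences.

- **Step Functions.** They cannot beat $n^{-2/d}$ (Proposition 6.1).
- **Edge Probabilities.** We answer Xu's question for Hölder classes, with no logarithmic gap (Corollary 6.2).
- **Generative Models.** We find the exact 2-Wasserstein rate for arbitrary Hölder generators (Corollary 6.3).

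## 2. Background on Graphons and Optimal Transport

### 2.1. Notation

- We write $\mu f=\int f\,d\mu$, use $|\cdot|$ for the Euclidean norm, and use $\mathsf W_p$ for the $p$-Wasserstein distance.
- A **design** is a point $\xi\in I^n$, and $U_\xi$ is its empirical measure. Inside an expectation, $\xi$ has law $U^{\otimes n}$. A **penalty** is a bounded measurable function $I^n\to[0,\infty)$.
- For continuous maps $g,g'$ from $I$ to a Euclidean space, set
$$\mathsf T(g,g')=\min_{\pi\in\Pi(U,U)}\int|g(x)-g'(x')|^2d\pi,\qquad \mathsf T_{\xi,\xi'}(g,g')=\frac1n\sum_{i=1}^n|g(\xi_i)-g'(\xi_i')|^2.$$
- With $\ell=\lceil\alpha\rceil-1$, the **Hölder norm** is
$$\|f\|_\alpha=\max_{|\beta|\le\ell}\|\partial^\beta f\|_\infty+\max_{|\beta|=\ell}\sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{|x-y|^{\alpha-\ell}}.$$
- $\mathcal Q_k$ is the partition of $I$ into $k^d$ cubes of side $h=1/k$. A **bump** is a smooth function $\phi$ with compact support in $(0,1)^d$, and $\phi_Q$ is its copy rescaled to $Q$. If all $|z_Q|\le1$, then $\|h^\alpha\sum_Qz_Q\phi_Q\|_\alpha$ is bounded independently of $k$. The same holds for sums of products $\phi_Q(x)\phi_{Q'}(y)$ on $I^2$.
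- We write $\omega[\xi]=(\omega(\xi_i,\xi_j))_{i,j\le n}$ and $\|B\|_n^2=n^{-2}\sum_{i,j}B_{ij}^2$. A square matrix is identified with a step kernel on parts of equal measure.

The function $\delta_2$ is a pseudometric on square-integrable kernels [12], and $\delta_2(B,B')\le\|B-B'\|_n$. Suppose that $\omega$ is $\beta$-Hölder with constant $L$ in each argument, where $\beta\le1$. An optimal coupling of $U$ and $U_\xi$, together with Jensen's inequality, gives

$$\delta_2(\omega,\omega[\xi])\le2L\,\mathsf W_2(U,U_\xi)^\beta. \tag{2.1}$$

### 2.2. The Estimation Problem

**Definition 2.1 (Minimax Risk).** Fix $d\ge2$, $\alpha>0$ and $M\ge1$. Let $\Sigma$ be the set of symmetric $\omega:I^2\to[0,1]$ with $\|\omega\|_\alpha\le M$. For $\rho\in(0,1]$ with $\rho n\ge2$, define

$$\mathcal R(n,\rho)=\inf_{\hat\omega}\sup_{\omega\in\Sigma}\mathbb E\,\delta_2(\hat\omega,\omega)^2,$$

where $\hat\omega$ ranges over functions of the graph (1.1). We also set

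$$a_n=(\rho n^2)^{-\frac\alpha{\alpha+d}},\quad b_n=\frac{\log(\rho n)}{\rho n},\quad s_n=n^{-\frac{2\alpha}{2\alpha+d-2}},\quad \bar s_n=\left(\frac{(\log n)^{1-2/d}}n\right)^{\frac{2\alpha}{2\alpha+d-2}}.$$

**Convention 2.2.** The positive constants $c,C$ may change from line to line and depend only on $d,\alpha,M$. In Section 3 they depend only on $d$.

### 2.3. Standard Tools

**(F1) Duality** [25]. For a continuous cost on $I^2$, there are continuous $\varphi,\psi$ such that $\varphi(x)+\psi(x')$ is everywhere at most the cost, and $U\varphi+U\psi$ equals the optimal transport cost over $\Pi(U,U)$.

**(F2) Talagrand's inequality in dual form** [23, 3]. If $Z$ is a standard Gaussian vector and $f$ is bounded and continuous, then
$$\mathbb E\exp\Big(\inf_t\big\{f(t)+\tfrac12|Z-t|^2\big\}\Big)\le\exp(\mathbb Ef(Z)).$$

**(F3) Negative Sobolev bound** [20]. Let $(e_m)_{m\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2(U)$. A probability measure $\nu$ with bounded density satisfies $\mathsf W_2(U,\nu)^2\le\sum_{m\ne0}(\nu e_m)^2/|m|^2$. This is the inequality $\mathsf W_2(U,\nu)\le2\|\nu-U\|_{\dot H^{-1}}$, applied on the torus after even reflection.

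**(F4) Dimension reduction and extension** [13, 14]. Given $N\ge2$ vectors in a Euclidean space and $m\ge C\log N$, some linear map $R$ into $\mathbb R^m$ satisfies $|w|\le|Rw|\le2|w|$ for each of them. A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^m$ extends to $\mathbb R^d$ with the same constant.

**(F5) Covering** [16]. For $\tau\le1$, any subset of an $\alpha$-Hölder ball on $[0,1]^q$ contains a sup-norm $\tau$-net of log-cardinality $O(\tau^{-q/\alpha})$. In a seminormed space of dimension $q$, a ball of radius $10r$ is covered by $21^q$ balls of radius $r$.

**(F6) Minimax theorem** [8]. Let $X$ be compact and convex, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_X\sup_YF=\sup_Y\min_XF$.

**(F7) Testing bounds** [24]. If $N\ge4$ parameters are pairwise $r$-separated and their laws have pairwise Kullback–Leibler (KL) divergence at most $\frac14\log N$, the minimax squared risk over them is at least $cr^2$. For two $r$-separated parameters, it is at least $cr^2\int\min(dP_0,dP_1)$. For $K\ge8$, there are at least $2^{K/8}$ words in $\{0,1\}^K$ at pairwise Hamming distance at least $K/8$.

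## 3. Universal Couplings for Smooth Functions

Two designs $\xi,\xi'$ are matched by their indices. This section replaces that matching by a coupling of $U$ with itself.

**Theorem 3.1 (Universal Coupling).** *Let $d\ge3$, and let $\mathcal U$ be a set of $L$-Lipschitz functions $I\to[-L,L]$. Let $V_1,\dots,V_J$ be nonzero finite-dimensional spaces of functions on $I$. Suppose that, for each $j$, every $u\in\mathcal U$ is within $L2^{-j}$ of an element of $V_j$ in the sup norm. Put $K=\sum_j\dim V_j$. There is a penalty with*

$$\mathbb E\,\mathrm{pen}(\xi)\le CL^2\left(4^{-J}+\frac{(JK)^{1-2/d}}n\right)$$

*and the following property. For all designs $\xi,\xi'$, there exists $\pi\in\Pi(U,U)$ such that, for all $u,v\in\mathcal U$,*

$$\int|u(x)-v(x')|^2d\pi\le32\,\mathsf T_{\xi,\xi'}(u,v)+\mathrm{pen}(\xi)+\mathrm{pen}(\xi'). \tag{3.1}$$

**Remark 3.2.** Gluing the matching to optimal couplings of $U$ with $U_\xi$ and $U_{\xi'}$ gives (3.1) with a penalty of order $n^{-2/d}$. The theorem improves on this whenever $\mathcal U$ is well approximated in dimension much smaller than $n$.

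It also matters that $\pi$ does not depend on $(u,v)$. Otherwise the two arguments of a kernel would receive different couplings. That would bound only the co-optimal transport relaxation [21] of (1.2).

Three lemmas prepare the proof. The first is a histogram version of the classical matching bounds [1], proved by the Fourier method (cf. [4]). Let $\nu_\xi$ be the measure that is uniform on each $Q\in\mathcal Q_k$ and gives it mass $U_\xi(Q)$. Let $\bar f$ be the function obtained by averaging $f$ over each cube, so that $\nu_\xi f=U_\xi\bar f$.

**Lemma 3.3.** *The expectation $\mathbb E\,\mathsf W_2(U,\nu_\xi)^2$ is at most $Ck^{d-2}/n$ if $d\ge3$, and at most $C\log(2k)/n$ if $d=2$. Consequently, for $n\ge2$, $\mathbb E\,\mathsf W_2(U,U_\xi)^2$ is at most $Cn^{-2/d}$ and $C(\log n)/n$, respectively.*

*Proof.* For $m\ne0$ we have $U\bar e_m=0$, so $\mathbb E(\nu_\xi e_m)^2=\|\bar e_m\|_2^2/n$. Averaging is an orthogonal projection of rank $k^d$. Hence $\|\bar e_m\|_2\le1$ and $\sum_m\|\bar e_m\|_2^2=k^d$. By (F3),

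$$\mathbb E\,\mathsf W_2(U,\nu_\xi)^2\le\frac1n\Big(\sum_{0<|m|\le k}|m|^{-2}+k^{d-2}\Big).$$

This proves the first claim. For the second, take $k=\lceil n^{1/d}\rceil$ and use $\mathsf W_2(\nu_\xi,U_\xi)\le\sqrt d/k$. ∎

For continuous $\varphi:I\to\mathbb R$, define

$$S_t\varphi(x)=\max_{y\in I}\{\varphi(y)-t|x-y|^2\}.$$

A transport–entropy inequality and a union bound would give the next lemma with error $(\log N)/n$. That argument is used in distributionally robust optimization [10]. We apply it only inside small cubes and use Lemma 3.3 between cubes.

**Lemma 3.4.** *Let $d\ge3$ and $N\ge2$, and let $\mathcal F$ be a set of at most $N$ continuous functions on $I$. Then*

$$\mathbb E\max_{\varphi\in\mathcal F}\big(U\varphi-U_\xi S_1\varphi\big)_+\le C\,\frac{(\log N)^{1-2/d}}n.$$

*Proof.* Take $k=\lceil(\log N)^{1/d}\rceil$ and $h=1/k$. For $\varphi\in\mathcal F$, put $f=S_2\varphi$ and $r_\varphi=\bar f-S_2f$.

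The inequality $|x-y|^2\le2|x-z|^2+2|z-y|^2$ gives $S_2f\le S_1\varphi$. The inequality $\varphi(y)-f(x)\le2|x-y|^2$ gives $U\varphi\le\nu_\xi f+2\mathsf W_2(U,\nu_\xi)^2$. Since $\nu_\xi f=U_\xi\bar f$, we obtain

$$U\varphi-U_\xi S_1\varphi\le2\mathsf W_2(U,\nu_\xi)^2+U_\xi r_\varphi. \tag{3.2}$$

The uniform law on a cube $Q\in\mathcal Q_k$ is the law of $T(Z)$, where $T$ applies the Gaussian distribution function to each coordinate and rescales to $Q$. This map is $(h/2)$-Lipschitz. Therefore, for all $z,t\in\mathbb R^d$,

$$-h^{-2}f(Tt)+\tfrac12|z-t|^2\ge-h^{-2}\big(f(Tt)-2|Tz-Tt|^2\big)\ge-h^{-2}S_2f(Tz).$$

By (F2) applied to $-h^{-2}f\circ T$, the average of $\exp(r_\varphi/h^2)$ over $Q$ is at most one. This holds for every cube, so $\mathbb E\exp(nU_\xi r_\varphi/h^2)\le1$. Jensen's inequality now gives

$$\mathbb E\max_\varphi(U_\xi r_\varphi)_+\le\frac{h^2}n\,\mathbb E\log\Big(1+\sum_\varphi e^{nU_\xi r_\varphi/h^2}\Big)\le\frac{h^2\log(1+N)}n.$$

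Combine this with (3.2), Lemma 3.3 and the choice of $k$. ∎

Next we use one pair of dual potentials for each pair of maps. This follows the minimum-distance method of Yatracos [27], which Chae [6] applied to $\mathsf W_1$.

**Lemma 3.5 (Finite Families).** *Let $d\ge3$ and $N\ge2$, and let $\mathcal G$ be a set of at most $N$ $L$-Lipschitz maps $I\to\mathbb R^m$. There is a penalty $p$ with $\mathbb Ep(\xi)\le CL^2(\log N)^{1-2/d}/n$ such that*

$$\mathsf T(G,G')\le2\,\mathsf T_{\xi,\xi'}(G,G')+p(\xi)+p(\xi')$$

*for all $G,G'\in\mathcal G$ and all designs $\xi,\xi'$.*

*Proof.* For each ordered pair $(G,G')$, let $\varphi,\psi$ be the potentials from (F1) for the cost $|G(y)-G'(y')|^2/(4L^2)$. The Lipschitz property gives

$$|G(y)-G'(y')|^2\le2|G(x)-G'(x')|^2+4L^2|x-y|^2+4L^2|x'-y'|^2.$$

Taking maxima over $y$ and $y'$ in the dual constraint, we get

$$4L^2\big(S_1\varphi(x)+S_1\psi(x')\big)\le2|G(x)-G'(x')|^2. \tag{3.3}$$

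Let $\mathcal F$ consist of these at most $2N^2$ potentials. Set $p(\xi)=4L^2\max_{\varphi\in\mathcal F}(U\varphi-U_\xi S_1\varphi)_+$, whose mean is bounded by Lemma 3.4. Then

$$\mathsf T(G,G')=4L^2(U\varphi+U\psi)\le4L^2\big(U_\xi S_1\varphi+U_{\xi'}S_1\psi\big)+p(\xi)+p(\xi').$$

Averaging (3.3) over the pairs $(\xi_i,\xi_i')$ completes the proof. ∎

*Proof of Theorem 3.1.* By scaling, assume $L=1$. Put $\varepsilon=2^{-J}$ and $\mathcal Z=(\varepsilon\mathbb Z)^d\cap I$, and write $\|G\|_{\mathcal Z}=\max_{z\in\mathcal Z}|G(z)|$. Choose $m\le CJ$ large enough that (F4) applies to $3|\mathcal Z|^2+2(J+1)|\mathcal Z|$ vectors.

**Step 1: a finite family.** Let $\mathcal G^*$ be the set of 2-Lipschitz maps $G:I\to\mathbb R^m$ such that

- $\|G\|_{\mathcal Z}\le2$, and
- for each $j$, some $P\in V_j^m$ satisfies $\|G-P\|_{\mathcal Z}\le2\cdot2^{-j}$.

We partition $\mathcal G^*$ inductively into sets of $\|\cdot\|_{\mathcal Z}$-diameter at most $8\cdot2^{-j}$. For $j=0$, one set suffices.

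Consider a set from level $j-1$. The approximants in $V_j^m$ of its elements form a set of diameter at most $20\cdot2^{-j}$. By (F5), they are covered by $21^{m\dim V_j}$ balls of radius $2\cdot2^{-j}$. Grouping the elements by these balls gives sets of diameter at most $8\cdot2^{-j}$.

It follows that $\mathcal G^*$ contains an $8\varepsilon$-net $\mathcal G$ with at most $21^{mK}$ elements. Let $p$ be its penalty from Lemma 3.5. Then $\mathbb Ep(\xi)\le C(JK)^{1-2/d}/n$.

**Step 2: mixtures of pairs.** Fix finitely many pairs $(u_l,v_l)\in\mathcal U^2$ and weights $q_l\ge0$ that sum to one. Define

$$g=(\sqrt{q_l}\,u_l)_l,\qquad g'=(\sqrt{q_l}\,v_l)_l.$$

These maps are 1-Lipschitz and bounded by one. They are uniformly within $2^{-j}$ of maps $P_j,P_j'$ whose coordinates lie in $V_j$. Take $R$ from (F4) for the vectors

$$g(z),\quad g'(z),\quad g(z)-P_j(z),\quad g'(z)-P_j'(z),$$
$$g(z)-g(z'),\quad g'(z)-g'(z'),\quad g(z)-g'(z'),$$

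where $z,z'\in\mathcal Z$ and $j\le J$.

The restrictions of $Rg$ and $Rg'$ to $\mathcal Z$ have 2-Lipschitz extensions. These extensions belong to $\mathcal G^*$, because $RP_j,RP_j'\in V_j^m$. Choose $G,G'\in\mathcal G$ within $8\varepsilon$ of them on $\mathcal Z$. Every point of $I$ is within $\sqrt d\,\varepsilon$ of $\mathcal Z$, so for all $x,x'\in I$,

$$|g(x)-g'(x')|-C\varepsilon\le|G(x)-G'(x')|\le2|g(x)-g'(x')|+C\varepsilon.$$

Thus $\mathsf T(g,g')\le2\mathsf T(G,G')+C\varepsilon^2$ and $\mathsf T_{\xi,\xi'}(G,G')\le8\mathsf T_{\xi,\xi'}(g,g')+C\varepsilon^2$. Lemma 3.5 yields

$$\mathsf T(g,g')\le32\,\mathsf T_{\xi,\xi'}(g,g')+\mathrm{pen}(\xi)+\mathrm{pen}(\xi'),\qquad\mathrm{pen}:=2p+C\varepsilon^2. \tag{3.4}$$

This penalty depends on neither the pairs nor the weights.

**Step 3: one coupling.** Fix $\xi,\xi'$. For $\pi\in\Pi(U,U)$ and a finitely supported probability measure $q$ on $\mathcal U^2$, let

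$$F(\pi,q)=\int\left(\int|u(x)-v(x')|^2d\pi-32\,\mathsf T_{\xi,\xi'}(u,v)\right)dq(u,v).$$

Inequality (3.4) says that $\min_\pi F(\pi,q)\le\mathrm{pen}(\xi)+\mathrm{pen}(\xi')$ for every $q$. The set $\Pi(U,U)$ is convex and weakly compact. The function $F$ is affine in each variable and weakly continuous in $\pi$. By (F6), one coupling satisfies the bound for all $q$. Taking $q$ to be a point mass gives (3.1). ∎

## 4. The Minimax Upper Bound

**Theorem 4.1.** *For all $d\ge2$, $\alpha>0$ and $\rho n\ge2$,*

$$\mathcal R(n,\rho)\le C(a_n+b_n+\bar s_n).$$

The estimator has two stages. It first estimates the matrix $\omega[\xi]$. It then fits that estimate by a smooth graphon evaluated on a design with small penalty. We give one lemma for each stage, starting with the second.

**Lemma 4.2 (From Matrices to Graphons).** *There is a penalty with $\mathbb E\,\mathrm{pen}(\xi)\le C(a_n+b_n+\bar s_n)$ such that, for all $\omega,\omega'\in\Sigma$ and all designs $\xi,\xi'$,*

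$$\delta_2(\omega,\omega')^2\le C\big(\|\omega[\xi]-\omega'[\xi']\|_n^2+\mathrm{pen}(\xi)+\mathrm{pen}(\xi')\big). \tag{4.1}$$

*Proof.* Suppose first that $d\ge3$ and $\alpha\ge1$. Let $\mathcal U=\{\omega(\cdot,y):\omega\in\Sigma,\ y\in I\}$. Let $V_j$ consist of the functions that are polynomials of degree at most $\ell$ on each cube of $\mathcal Q_{\lceil2^{j/\alpha}\rceil}$. By Taylor's theorem, Theorem 3.1 applies with $L\le C$ and $K\le C2^{Jd/\alpha}$.

Take the least $J\ge1$ with $4^{-J}\le\bar s_n$. Then $J\le C\log n$ and $2^J\le2\bar s_n^{-1/2}$, so

$$\mathbb E\,\mathrm{pen}(\xi)\le C\bar s_n+C\,\frac{(\log n)^{1-2/d}}n\,\bar s_n^{-\frac{d-2}{2\alpha}}\le C\bar s_n.$$

Let $\pi$ be the universal coupling for $\xi,\xi'$, and put $P=\mathrm{pen}(\xi)+\mathrm{pen}(\xi')$. Apply (3.1) to $\omega(\cdot,y)$ and $\omega'(\cdot,y')$, and integrate over $(y,y')$ with respect to $\pi$. Then apply (3.1) to $\omega(\xi_i,\cdot)$ and $\omega'(\xi_i',\cdot)$ for each $i$. This gives

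$$\begin{aligned}\delta_2(\omega,\omega')^2&\le\frac{32}n\sum_i\int|\omega(\xi_i,y)-\omega'(\xi_i',y')|^2d\pi(y,y')+P\\&\le32^2\,\|\omega[\xi]-\omega'[\xi']\|_n^2+33P.\end{aligned}$$

In the remaining cases, take $\mathrm{pen}(\xi)=\mathsf W_2(U,U_\xi)^{2\min(\alpha,1)}$. Then (4.1) follows from (2.1) and the triangle inequality. If $\alpha<1$, Lemma 3.3 and Jensen's inequality bound the mean by

$$C(n^{-2/d}\log n)^\alpha\le Cn^{-2\alpha/(\alpha+d)}\le Ca_n.$$

If $d=2$ and $\alpha\ge1$, the mean is at most $C(\log n)/n\le Cb_n$. ∎

The first stage is least squares as in [9, 15], with a net of smooth graphons in place of block models.

**Lemma 4.3.** *There is an estimator $\hat\Theta$ with $\mathbb E\|\hat\Theta-\omega[\xi]\|_n^2\le C(a_n+b_n)$ for every $\omega\in\Sigma$.*

*Proof.* Let $\tau^2=\max\{a_n,1/(\rho n)\}$. Combine a $\tau$-net of $\Sigma$ with a grid of mesh at most $\tau^{1/\min(\alpha,1)}$ for each latent position. This gives a set $\mathcal T$ of symmetric matrices, with entries in $[0,1]$, that approximates every $\omega[\xi]$ entrywise within $C\tau$. By (F5),

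$$\log|\mathcal T|\le C\big(\tau^{-2d/\alpha}+n\log(e/\tau)\big)\le C\rho n^2(a_n+b_n).$$

In the rest of this proof, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are taken over the entries with $i<j$. Let $\hat\Theta$ minimize $|A-\rho T|^2$ over $T\in\mathcal T$. Condition on $\xi$, put $\Theta=\omega[\xi]$ and $Z=A-\rho\Theta$, and let $T_0\in\mathcal T$ approximate $\Theta$.

For $|t|\le1$ we have $\mathbb Ee^{tZ_{ij}}\le e^{\rho t^2}$. Hence the variables

$$Y_T=2\langle Z,T-T_0\rangle-\tfrac\rho4|T-T_0|^2$$

satisfy $\mathbb Ee^{Y_T/16}\le1$, and so $\mathbb E\max_TY_T\le16\log|\mathcal T|$. The definition of $\hat\Theta$ gives

$$\begin{aligned}\rho|\hat\Theta-\Theta|^2&\le\rho|T_0-\Theta|^2+2\langle Z,\hat\Theta-T_0\rangle\\&\le\tfrac{3\rho}2|T_0-\Theta|^2+\tfrac\rho2|\hat\Theta-\Theta|^2+\max_TY_T.\end{aligned}$$

Thus $\mathbb E|\hat\Theta-\Theta|^2\le Cn^2(a_n+b_n)$. The diagonal adds at most $1/n\le Cb_n$ to the normalized loss. ∎

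*Proof of Theorem 4.1.* Choose $(\hat\omega,\hat\xi)\in\Sigma\times I^n$ to minimize, within $1/n$, the criterion

$$\|\hat\Theta-\omega'[\xi']\|_n^2+\mathrm{pen}(\xi').$$

There are finitely many possible graphs, so this choice is measurable. The true pair $(\omega,\xi)$ is a competitor. Lemma 4.2 and the triangle inequality therefore give

$$\delta_2(\hat\omega,\omega)^2\le C\big(\|\hat\Theta-\omega[\xi]\|_n^2+\mathrm{pen}(\xi)+1/n\big).$$

Take expectations and apply Lemmas 4.2 and 4.3. ∎

## 5. Minimax Lower Bounds

**Theorem 5.1.** *For all $d\ge2$, $\alpha>0$ and $\rho n\ge2$,*

$$\mathcal R(n,\rho)\ge c(a_n+b_n+s_n).$$

**Remark 5.2.** If $d=2$, then $\bar s_n=s_n$. If $\alpha<2$, then $\bar s_n\le Cn^{-2\alpha/(\alpha+d)}\le Ca_n$. Theorems 4.1 and 5.1 match up to constants in both cases. In general, $\bar s_n\le Cs_n\log n$.

Each term needs its own construction. Throughout this section, $h=1/k$ and $K=k^d$, with $k$ chosen anew in each proof.

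### 5.1. Reparametrizations of a Fixed Kernel

To obtain $s_n$, we perturb the latent distribution while keeping the kernel fixed. The kernel must be rigid enough that no relabeling hides the perturbation. Put $f_0=1$ and $f_j(x)=\sqrt{12}\,(x_j-\frac12)$ for $1\le j\le d$. Define

$$\omega_*(x,y)=\frac12+\kappa\sum_{j=0}^{d-1}\big(f_j(x)f_{j+1}(y)+f_{j+1}(x)f_j(y)\big),$$

where $\kappa>0$ is a constant, small enough that $0\le\omega_*\le1$.

**Lemma 5.3 (Rigidity).** *Let $\nu,\nu'$ be probability measures on $I$ with the same moments as $U$ up to order two. Every $\pi\in\Pi(\nu,\nu')$ satisfies*

$$\int|x-x'|^2d\pi\le C_\kappa\Delta^2,\qquad\Delta:=\|\omega_*(x,y)-\omega_*(x',y')\|_{L^2(\pi\otimes\pi)}.$$

*Proof.* Let $\mathsf K,\mathsf K'$ be the integral operators on $L^2(\pi)$ with kernels $\omega_*(x,y)$ and $\omega_*(x',y')$. Then $\|\mathsf K-\mathsf K'\|\le\Delta$ and $\|\mathsf K'\|\le1$.

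Set $F_j(x,x')=f_j(x)$ and $F_j'(x,x')=f_j(x')$. By the moment assumption, both systems are orthonormal. With $F_{-1}=F'_{-1}=0$, we have

$$\mathsf KF_j=\tfrac12\mathbf 1_{\{j=0\}}+\kappa(F_{j-1}+F_{j+1}),\qquad0\le j<d, \tag{5.1}$$

and the same identity holds with primes. The numbers $t_j=\|F_j-F_j'\|$ therefore satisfy $t_{-1}=t_0=0$ and

$$\kappa t_{j+1}\le\kappa t_{j-1}+\|\mathsf KF_j-\mathsf K'F_j'\|\le\kappa t_{j-1}+\Delta+t_j.$$

By induction, each $t_j$ is at most a constant times $\Delta$. Finally, $\sum_jt_j^2=12\int|x-x'|^2d\pi$. ∎

**Proposition 5.4.** *If $\alpha\ge1$, then $\mathcal R(n,\rho)\ge cs_n$.*

*Proof.* We use the usual perturbations for Wasserstein estimation [19, 6], with extra vanishing moments. Take a nonzero bump $\phi$ that is orthogonal to the affine functions. For $z\in\{0,1\}^K$, let

$$\Phi_z=\eta h^\alpha\sum_Qz_Q\phi_Q,\qquad H_z(x)=x+(\Phi_z(x),0,\dots,0).$$

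Choose the constant $\eta$ so that $\|\Phi_z\|_\alpha\le1$ and $|\nabla\Phi_z|\le\frac12$. Then $H_z$ is a diffeomorphism of $I$. Its inverse $T_z$ has Hölder norm at most $C$, as follows by repeatedly differentiating $DT_z=(DH_z\circ T_z)^{-1}$. For a sufficiently small constant $\kappa$, all the graphons $\omega_z(x,y)=\omega_*(T_zx,T_zy)$ thus lie in $\Sigma$.

The measure $\nu_z=(T_z)_\#U$ has density $1+\partial_1\Phi_z$. Integration by parts shows that it has the moments of $U$ up to order two. By Lemma 5.3,

$$\delta_2(\omega_z,\omega_{z'})\ge c\,\mathsf W_2(\nu_z,\nu_{z'})\ge c\,\mathsf W_1(\nu_z,\nu_{z'}).$$

Restrict $z$ to the words given by (F7). For distinct words, the function $f=h\sum_Q(z_Q-z_Q')(\partial_1\phi)_Q$ is $C$-Lipschitz, and

$$\nu_zf-\nu_{z'}f=\eta h^{\alpha+d}\|\partial_1\phi\|_2^2\sum_Q(z_Q-z_Q')^2\ge ch^\alpha.$$

The graphons are therefore $ch^\alpha$-separated.

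Under $\omega_z$, the graph is generated from $n$ independent draws from $\nu_z$ by a rule that does not depend on $z$. By data processing, the pairwise divergences are at most $n\,\mathrm{KL}(\nu_z\|\nu_{z'})\le Cnh^{2\alpha-2}$. Take $k=\lceil C_1n^{1/(2\alpha+d-2)}\rceil$ with $C_1$ large. Then (F7) gives risk at least $ch^{2\alpha}\ge cs_n$. ∎

### 5.2. Perturbations of the Kernel

The next construction smooths a packing of block models of the kind used in [15].

**Proposition 5.5.** *We have $\mathcal R(n,\rho)\ge ca_n$.*

*Proof.* Consider symmetric $K\times K$ sign matrices with unit diagonal. Suppose that $\delta_2(B,B')^2\le\frac12$, and take an optimal coupling of the block labels. Independently for each label $i$, draw $\sigma(i)$ from the conditional law of the second label given that the first is $i$. Then

$$\mathbb E\sum_{i\ne j}(B_{ij}-B'_{\sigma(i)\sigma(j)})^2\le K^2/2.$$

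So for some map $\sigma$, the two matrices disagree on at most $K^2/16\le\frac14\binom K2$ unordered pairs.

For fixed $B'$, Hoeffding's inequality and a union bound over $\sigma$ show that the proportion of such $B$ is at most $K^Ke^{-K(K-1)/16}$. This is at most $e^{-K^2/32}$ for large $K$. Greedy selection gives at least $e^{K^2/32}$ matrices at pairwise distance greater than $1/\sqrt2$.

Take a bump $0\le\chi\le1$ that equals one on a set of measure at least $63/64$. Put

$$F_B(x,y)=\sum_{Q,Q'}B_{QQ'}\chi_Q(x)\chi_{Q'}(y),\qquad\omega_B=\tfrac12+\eta h^\alpha F_B.$$

For a small constant $\eta$, these graphons lie in $\Sigma$ and take values in $[\frac14,\frac34]$. The kernel $F_B$ is within $1/\sqrt{32}$ of the step kernel $B$ in $L^2$. The selected graphons are therefore $\eta h^\alpha/3$-separated.

Conditioning on $\xi$ bounds their pairwise divergences by $C\rho n^2h^{2\alpha}$. Take $k=\lceil C_1(\rho n^2)^{1/(2\alpha+2d)}\rceil$ with $C_1$ large, and apply (F7). ∎

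### 5.3. Undetectable Communities

For $b_n$, we construct one graphon that cannot be reliably distinguished from a constant. The proof is a conditional second-moment argument, as used for block models in [2].

**Proposition 5.6.** *There is a constant $C_0$ such that $\mathcal R(n,\rho)\ge cb_n$ whenever $\rho n\ge C_0$.*

*Proof.* Set

$$k=\big\lfloor(\rho n)^{\frac1{4d(\alpha+d)}}\big\rfloor,\qquad t=\frac{\log K}{10},\qquad\theta=\frac{tK}n,\qquad\gamma^2=\frac{\theta(1-\rho/2)}{2\rho}.$$

For large $C_0$, the number $K$ is large, $2K^2\le n$, and $\theta\le1$. Take a nonzero bump $\psi$ with $|\psi|\le1$ that is odd under $x_1\mapsto1-x_1$. Let

$$F(x,y)=\sum_Q\psi_Q(x)\psi_Q(y),\qquad\omega_0=\tfrac12,\qquad\omega_1=\tfrac12+\gamma F.$$

Since $\gamma k^\alpha\to0$ as $\rho n\to\infty$, we have $\omega_1\in\Sigma$. Also,

$$\delta_2(\omega_0,\omega_1)^2=\gamma^2\|\psi\|_2^4/K\ge cb_n.$$

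By (F7), it suffices to bound $\int\min(dP_0,dP_1)$ from below, where $P_0,P_1$ are the two graph laws.

Let $\mathcal B$ be the set of designs with at most $2n/K$ points in each cube. By Chebyshev's inequality, it has probability at least $1-K^2/n\ge\frac12$. Let $\Lambda_\xi$ be the likelihood ratio given $\xi$, and put $\Lambda=\mathbb E_\xi[\mathbf 1_{\mathcal B}\Lambda_\xi]$. Then $\Lambda\le dP_1/dP_0$ and $\mathbb E_0\Lambda\ge\frac12$. With $\xi'$ an independent copy of $\xi$,

$$\mathbb E_0\Lambda^2=\mathbb E\Big[\mathbf 1_{\mathcal B}(\xi)\mathbf 1_{\mathcal B}(\xi')\prod_{i<j}\big(1+\theta F(\xi_i,\xi_j)F(\xi_i',\xi_j')\big)\Big].$$

Sort the vertices into $K^2$ classes by the pair of cubes $(Q,Q')$ containing $(\xi_i,\xi_i')$. Only pairs of vertices in the same class contribute to the product. Given the classes, the variables $\sigma_i=\psi_Q(\xi_i)\psi_{Q'}(\xi_i')$ are independent, symmetric and bounded by one. A class of size $N$ contributes the factor

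$$\Psi(N)=\mathbb E\prod_{i<j\le N}(1+\theta\sigma_i\sigma_j).$$

We bound this factor in two ways. On $\mathcal B$ we have $N\le2n/K$, so $\Psi(N)\le e^{\theta N^2/2}\le e^{tN}$. Alternatively, expand the product over graphs on $N$ vertices. Only graphs with all degrees even have nonzero expectation, and each is an edge-disjoint union of cycles. If $\theta N\le\frac12$, it follows that

$$\Psi(N)\le\prod_{\text{cycles }\Gamma}(1+\theta^{|\Gamma|})\le\exp\Big(\sum_{l\ge3}\frac{(\theta N)^l}{2l}\Big)\le e^{(\theta N)^3}.$$

Put $N_0=nK^{-9/5}$, so that $\theta N_0=tK^{-4/5}$. For large $K$, the classes of size at most $N_0$ together contribute at most $\exp(t^3K^{-2/5})\le e$.

For a set $\mathcal S$ of classes, its total size $N_{\mathcal S}$ is binomial with mean $|\mathcal S|n/K^2$. Since $e^{t+1}n/K^2=eK^{-1/10}N_0\le N_0/2$, we have

$$\mathbb E\big[e^{tN_{\mathcal S}}\mathbf 1_{\{N_{\mathcal S}\ge|\mathcal S|N_0\}}\big]\le e^{-|\mathcal S|N_0}\,\mathbb Ee^{(t+1)N_{\mathcal S}}\le e^{-|\mathcal S|N_0/2}.$$

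Sum over the possible sets of classes of size greater than $N_0$. As $N_0\ge K^{1/5}$, this gives

$$\mathbb E_0\Lambda^2\le e\,(1+e^{-N_0/2})^{K^2}\le e^2$$

for large $K$. By Cauchy–Schwarz,

$$\int\min(dP_0,dP_1)\ge\mathbb E_0\min(1,\Lambda)\ge\frac{(\mathbb E_0\Lambda)^2}{\mathbb E_0[\Lambda\max(1,\Lambda)]}\ge\frac1{4(1+e^2)}.\qquad∎$$

*Proof of Theorem 5.1.* If $\alpha<1$, then $s_n\le a_n$. The three propositions therefore prove the theorem when $\rho n\ge C_0$, and we may take $C_0$ to be an integer.

If $\rho n<C_0$, choose $n'\ge n$ and $\rho'\in[\rho,1]$ with $\rho'n'=C_0$. Deleting vertices and thinning edges simulates the original experiment from this one. Hence $\mathcal R(n,\rho)\ge\mathcal R(n',\rho')\ge c$. This suffices because $a_n+b_n+s_n\le3$. ∎

## 6. Consequences for Related Estimation Problems

### 6.1. Suboptimality of Step Functions

**Proposition 6.1.** *If $\omega'$ is a step kernel on a partition of $I$ into at most $n$ measurable sets, then $\delta_2(\omega_*,\omega')^2\ge cn^{-2/d}$.*

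*Proof.* Fix $\pi\in\Pi(U,U)$, and let $\Delta$ be the corresponding $L^2(\pi\otimes\pi)$ distance between the kernels. Let $E\subset L^2(\pi)$ consist of the functions of the part containing $x'$. This space contains the constants and the range of the integral operator of $\omega'$.

By (5.1), the distances $t_j=\mathrm{dist}(F_j,E)$ satisfy $t_{-1}=t_0=0$ and $\kappa t_{j+1}\le\kappa t_{j-1}+\Delta$. So a uniform point of $I$ is within $C\Delta$, in $L^2$, of a random vector with at most $n$ values. Since $n$ balls of radius $cn^{-1/d}$ cover at most half of $I$, we get $\Delta\ge cn^{-1/d}$. ∎

### 6.2. The Matrix of Edge Probabilities

**Corollary 6.2.** *For $d\ge2$, $\alpha>0$ and $\rho n$ larger than a constant,*

$$\inf_{\hat\Theta}\sup_{\omega\in\Sigma}\mathbb E\|\hat\Theta-\omega[\xi]\|_n^2\asymp a_n+b_n.$$

*Proof.* The upper bound is Lemma 4.3. For the lower bound, consider the family in Proposition 5.5 or 5.6, and let $r$ be the separation established there. Its members have Lipschitz constant at most $Crk$ or $Crk^{1+d/2}$, respectively. Both bounds are at most $Crn^{1/(\alpha+d)}$. By (2.1) and Lemma 3.3,

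$$\mathbb E\,\delta_2(\omega,\omega[\xi])^2\le Cr^2n^{\frac2{\alpha+d}-\frac2d}\log n=o(r^2).$$

Viewed as a step kernel, any $\hat\Theta$ has worst-case squared $\delta_2$ risk at least $cr^2$ over the family. The claim follows from $\delta_2(\hat\Theta,\omega)\le\|\hat\Theta-\omega[\xi]\|_n+\delta_2(\omega[\xi],\omega)$. ∎

For dense graphs with $d\ge3$, estimating the graphon is thus polynomially harder than estimating the matrix exactly when $\alpha>2$.

### 6.3. Generative Models in the 2-Wasserstein Distance

Suppose that we observe $X_i=g(\xi_i)$ for $i\le n$, where each coordinate of the unknown map $g:I\to\mathbb R^D$ has Hölder norm at most $M$. For estimating $g_\#U$ in $\mathsf W_1$, Chae [6] obtained a lower bound $n^{-\alpha/(2\alpha+d-2)}$ and an upper bound $n^{-\alpha/(2\alpha+d)}$, up to logarithms. Stéphanovitch, Aamari and Levrard [22] attain the former exponent under regularity conditions on $g$. Lemma 3.5 attains it in the stronger distance $\mathsf W_2$, with no such conditions.

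**Corollary 6.3.** *For $D\ge d\ge3$ and $\alpha\ge1$, with constants that may also depend on $D$,*

$$\inf_{\hat\mu}\sup_g\mathbb E\,\mathsf W_2(\hat\mu,g_\#U)^2\asymp n^{-\frac{2\alpha}{2\alpha+d-2}}.$$

*Proof.* Put $\varepsilon^2=s_n$. By (F5), the class contains a sup-norm $\varepsilon$-net $\mathcal G$ with $\log|\mathcal G|\le C\varepsilon^{-d/\alpha}$. Its penalty from Lemma 3.5 satisfies $\mathbb Ep(\xi)\le C\varepsilon^{-(d-2)/\alpha}/n=C\varepsilon^2$. Let $\hat G\in\mathcal G$ minimize

$$\mathcal L(G)=\inf_{\xi'}\Big\{\frac1n\sum_i|G(\xi_i')-X_i|^2+p(\xi')\Big\}.$$

If $G_0\in\mathcal G$ is within $\varepsilon$ of $g$, then $\mathcal L(\hat G)\le\mathcal L(G_0)\le\varepsilon^2+p(\xi)$. Apply Lemma 3.5 and take the infimum over $\xi'$ to get

$$\mathsf T(G_0,\hat G)\le4\mathcal L(\hat G)+4\varepsilon^2+p(\xi)\le8\varepsilon^2+5p(\xi).$$

Since $\mathsf W_2(\hat G_\#U,g_\#U)\le\mathsf T(G_0,\hat G)^{1/2}+\varepsilon$, the estimator $\hat G_\#U$ has the stated risk.

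For the lower bound, use the generators $cT_z$ from Proposition 5.4, padded with zeros. That proof bounds both their Wasserstein separation and the divergences of their samples, so (F7) applies. ∎
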